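# Minimal and History Bounded Mistakes: A Shorter Analysis of CEGIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jha and Seshia compared counterexample-guided inductive synthesis (CEGIS) with two variants. They concluded that minimal counterexamples give the same synthesis power as arbitrary ones, while history bounded counterexamples give incomparable power. We prove the equivalence with an engine that has two rules and keeps no table of counterexamples. It uses only the kinds of memory and queries used in the original proof. We prove the incomparability in the same model, using Gold's argument in one direction and a reduction from the finiteness problem in the other. When unions of candidates may be conjectured, the equivalence has a second proof that needs no simulation.

## 1 Introduction

A CEGIS engine reads positive examples of a target language and submits conjectures to a verifier, which reports mistakes. Jha and Seshia [1] asked whether the choice of mistake affects which program spaces can be synthesized. They studied two choices.

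- In MinCEGIS, the verifier reports the least counterexample.
- In HCEGIS, it reports only counterexamples that lie below a positive example already read.

We give self-contained proofs of their two theorems.

1. MinCEGIS = CEGIS (Theorem 6.1).
2. Neither of HCEGIS and CEGIS contains the other (Theorem 6.2).

The proof of the first theorem in [1] is a simulation with five variables and five update cases. It maintains a table of minimal counterexamples and a partial map that replays the trace against this table. Two observations remove the table, the map and three of the cases.

First, "no counterexample" can be treated as the first guess in the search for the minimal counterexample. One test then governs the whole engine: *is the reply equal to the guess?* Second, the simulation has to catch up with the trace only after the simulated engine has stopped moving, and by then a single reply serves for all waiting examples.

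## 2 Motivating Example

Let the target be $\{0,4\}$ and the conjecture $C=\{0,2,4,6\}$. Write $\bot$ for "no counterexample". We guess the minimal verifier's reply in the order $\bot,0,1,\dots$, testing $\bot$ by submitting $C$ and testing a number $k$ by submitting $C\cap\{k\}$.

| guess | $\bot$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|
| submitted set | $C$ | $\{0\}$ | $\emptyset$ | $\{2\}$ |
| arbitrary verifier's reply | $2$ or $6$ | $\bot$ | $\bot$ | $2$ |

Reply and guess first agree at the minimal counterexample. Meanwhile four entries of the trace have arrived and must wait in a queue. The engine's memory is required to stabilize, so the proof must also get rid of this queue.

## 3 Related Work

Identification in the limit is due to Gold [5], learners that remember only their current hypothesis to Wiehagen [6], and subset queries to Angluin [7]. The two theorems of [1] reappear, for engines with finite memory, in the journal version [2].

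The closest earlier work is by Jain and Kinber [3], who compared the same three verifiers for iterative learners of recursively enumerable languages. In that setting they obtained the equivalence of least and arbitrary counterexamples, and showed that bounded counterexamples can help where arbitrary ones do not. They also showed that every indexed family is learnable with unrestricted conjectures, but not always with conjectures from the family. They return to this question in [4].

Several ingredients below come from these papers.

- Singleton queries and a queue of postponed examples are used in [1], and the simulation approach goes back to [3]. Our contribution to Theorem 6.1 is the two-rule engine and its proof.
- Lemma 6.3 is Gold's argument.
- Lemma 6.4 takes from [1, 3] the idea of recovering forgotten examples from a bounded verifier once a special element appears. We supply an explicit indexed family and a lower bound by reduction.
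- Proposition 6.5 is a form of the indexed family theorem of [3]. The idea of letting verified candidates stand in for forgotten examples is also Jain and Kinber's [3, 4].

## 4 Notation

A *language* is a subset of $\mathbb N=\{0,1,\dots\}$. An *indexed family* is a sequence $L_0,L_1,\dots$ of nonempty languages, called *candidates*, such that $n\in L_i$ is decidable from $i$ and $n$. A *probe* is a set with at most one element. A *conjecture* is a candidate, given by its index, or a probe, given explicitly.

We write $\varepsilon$ for the empty word, $wx$ for the word $w$ followed by $x$, and $\langle\cdot,\cdot\rangle$ for a computable bijection $\mathbb N^2\to\mathbb N$.

The $e$-th recursively enumerable set is $W_e$, enumerated with at most one element per step. We use one outside result, and only in Lemma 6.4: the set $\{e: W_e\text{ is finite}\}$ is $\Sigma_2$-complete, and hence is not decidable with an oracle for the halting problem [8].

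## 5 Definitions

**Definition (trace).** A *trace* of $L$ is a sequence $\tau(1),\tau(2),\dots$ in $\mathbb N\cup\{\bot\}$ whose numerical entries are exactly the elements of $L$.

**Definition (verifiers).** For a target $L$ and a conjecture $C$:

- CHECK replies with any element of $C\setminus L$.
- MINCHECK replies with the least element of $C\setminus L$.
- HCHECK, in round $n$, replies with any element of $C\setminus L$ that is smaller than some number among $\tau(1),\dots,\tau(n-1)$.

Each replies $\bot$ exactly when there is no such element.

**Definition (engine).** An *engine* consists of an initial state $s_0$, a computable update function $F$, and a computable map $Q$ from states to conjectures. States are finite objects. A *run* on $\tau$ is a sequence
$$s_n=F(s_{n-1},\tau(n),c_n),$$
where $c_n$ is the verifier's reply to $Q(s_{n-1})$.

**Definition (identification).** An engine *identifies* $L$ if every run on every trace of $L$ is eventually constant, at a state $s$ with $Q(s)=L$. An indexed family belongs to CEGIS, MinCEGIS or HCEGIS if one engine identifies all its candidates using CHECK, MINCHECK or HCHECK, respectively.

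The definitions displayed in [1] write the state simply as a candidate program. The proofs there also keep auxiliary variables and submit probes, and we have made these two conventions explicit. Section 6.3 shows that Theorem 6.1 is false without probes.

## 6 Main Result

### 6.1 Synthesis Using Minimal Counterexamples

**Theorem 6.1.** MinCEGIS = CEGIS.

**Proof.** Every reply of MINCHECK is a legal reply of CHECK, so CEGIS ⊆ MinCEGIS.

Conversely, let $M=(s_0,F,Q)$ identify a family using MINCHECK. The new engine has states $(s,w,k)$, where $s$ is a state of $M$, $w$ is a queue of trace entries, and $k$ is a guess from the list $\bot,0,1,2,\dots$. Write $k^+$ for the next guess in this list.

The engine starts at $(s_0,\varepsilon,\bot)$. It conjectures $Q(s)$ if $k=\bot$, and the probe $Q(s)\cap\{k\}$ otherwise. On trace entry $x$ and reply $c$, it applies one of two rules.

- **Wait** ($c\ne k$). Go to $(s,wx,k^+)$.
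- **Advance** ($c=k$). Remove entries from the front of $wx$, up to and including the first $y$ with $F(s,y,k)\ne s$. Go to $(F(s,y,k),v,\bot)$, where $v$ is what remains. If there is no such $y$, remove all entries and go to $(s,\varepsilon,\bot)$.

Fix a target $L$ in the family and a trace of $L$. Let $s_0,s_1,\dots$ be the run of $M$ on this trace, and let $s^*$ be its final state.

For $k=\bot$, the reply equals $k$ exactly when $Q(s)\subseteq L$. For $k\in\mathbb N$, it equals $k$ exactly when $k\in Q(s)\setminus L$. So the first guess that equals its reply exists and is MINCHECK's reply to $Q(s)$.

Hence Advance is applied infinitely often, and each application carries out one or more rounds of $M$. The same reply is correct for all these rounds, because all of them start in state $s$. By induction, $s=s_j$, where $j$ is the number of entries removed so far, and $j\to\infty$.

Eventually, therefore, $s=s^*$ and no queued or future entry changes it. The next Advance leads to $(s^*,\varepsilon,\bot)$. This state conjectures $L$, always receives $\bot$, and is never left. ∎

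**Remark.** The proof does not use the indexing of the family, and it evaluates $F$ only on triples that occur in the run of $M$. It therefore also applies to arbitrary classes with recursively enumerable conjectures, as in [3].

It applies as well if only the conjectures, rather than the states, must converge. Once the simulated conjecture has settled on $L$, every round is an Advance with $k=\bot$, so the new engine's conjecture has settled too.

### 6.2 Synthesis Using History Bounded Counterexamples

**Theorem 6.2.** CEGIS ⊈ HCEGIS and HCEGIS ⊈ CEGIS.

The next two lemmas prove the two halves.

**Lemma 6.3.** The family consisting of $\mathbb N$ and the intervals $\{0,\dots,i\}$ is in CEGIS but not in HCEGIS.

**Proof.** With CHECK, conjecture $\mathbb N$, and keep it if the reply is $\bot$. Otherwise conjecture $\{0,\dots,i\}$ from then on, where $i$ is the largest number read, or $0$ if none has been read.

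With HCHECK, every reply is $\bot$, because every target is closed downwards. Suppose an engine identifies the family. For $i=0,1,2,\dots$ in turn, present $i$ once, and then repeat it until the engine conjectures $\{0,\dots,i\}$. Each phase ends, since otherwise the engine fails on a trace of that interval. The result is a trace of $\mathbb N$ on which the engine does not converge, a contradiction. ∎

The family used in [1] omits $\mathbb N$. It has to be included, since the intervals alone are identified by tracking the largest example.

For the other half, call a number congruent to $2$ modulo $4$ a *marker*. A *marked set* is a finite set of even numbers that contains a marker. Put
$$A_e=\{4\langle e,t\rangle : t=0,\text{ or a new element enters }W_e\text{ at step }t\}.$$
The sets $A_e$ are nonempty, pairwise disjoint, uniformly decidable and free of markers. Moreover, $A_e$ is finite exactly when $W_e$ is.

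Let $L_{2e}=A_e$, and let the odd indices list the marked sets $D$ in increasing order of $\sum_{x\in D}2^x$. An odd index thus yields an explicit list of its candidate's elements.

**Lemma 6.4.** This indexed family is in HCEGIS but not in CEGIS.

**Proof.** *An engine using HCHECK.* Start with the conjecture $\emptyset$. Until a marker appears, respond to an example $4\langle e,t\rangle$ by conjecturing $A_e$ and storing only $e$. This identifies every $A_e$.

From the first marker on, collect all examples, including that marker, in a set $D$. At the same time, submit the probes $\{0\},\{1\},\{2\},\dots$ in successive rounds. Add to $D$ each even $j$ that receives $\bot$, and stop probing at the first odd $j$ that receives $\bot$. Afterwards always conjecture the current $D$.

Let the target $L$ be marked, and let $b$ denote the largest example read before the current round. Then $b\in L$, so $b$ is even and at most $\max L$. The probing therefore stops, at the first odd $j>b$. Each even $j$ that is probed satisfies $j\le b$, so it receives $\bot$ exactly when $j\in L$. Thus the probes add only elements of $L$, and they recover every example read before the marker. Eventually $D=L$ and the state is constant.

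*No engine using CHECK.* Suppose there is one. We decide whether $A_e$ is finite with a halting oracle, contrary to Section 4.

For a target $A_e$ or $A_e\cup\{m\}$, with $m$ a marker, the minimal replies are computable uniformly in $e$ and $m$. Indeed, $A_e$ receives $\bot$, any other $A_d$ receives $\min A_d$, and all remaining conjectures are explicit finite sets. Given $e$, proceed as follows.

1. Run the engine on a computable trace of $A_e$, with minimal replies. This run converges. Using the oracle, find a round $n$ after which its state $s$ never changes. All later replies are $\bot$. Choose a marker $m$ different from the first $n$ replies. Every reply of this run is then also legal for $A_e\cup\{m\}$.
2. Starting from $s$, present $m$ forever, with minimal replies for $A_e\cup\{m\}$. Each state now determines the next, so this run converges exactly when some round leaves the state unchanged. Ask the oracle whether that happens, and if it does, compute the final state.
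3. Answer "finite" exactly when the second run converges and its final conjecture is a candidate of odd index that contains $A_e$. The oracle decides this inclusion.

If the answer is "finite", then $A_e$ lies in a finite set.

Conversely, suppose $A_e$ is finite. Follow the first run past round $n$ until all of $A_e$ has been read, and then continue with the second run. This is a legal run on a trace of the marked set $A_e\cup\{m\}$, so its final conjecture is that set. The set is neither a probe nor an $A_d$, so it is given by an odd index, and the answer is "finite". ∎

### 6.3 Synthesis Using Other Conjectures

Both theorems are now proved. This subsection shows how they depend on the permitted conjectures. With more conjectures, Theorem 6.1 can be proved without simulating anything.

**Proposition 6.5** (cf. [3]). If finite unions of candidates and probes may be conjectured, then every indexed family is in CEGIS, and hence in MinCEGIS.

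**Proof.** The state is $(H,i)$, initially $(\emptyset,0)$, and the conjecture is $C=H\cup L_i$. On entry $x$ and reply $c$, reading $\{x\}$ as $\emptyset$ when $x=\bot$, go to
$$\begin{cases}(H\cup\{x\},\,i+1)&\text{if }c\ne\bot,\\ (C\cup\{x\},\,i+1)&\text{if }c=\bot\text{ and }\{x\}\not\subseteq C,\\ (H,i)&\text{otherwise.}\end{cases}$$

The set $H$ only grows, and it stays inside the target $L$. If $i$ reaches an index of $L$, then $C=L$ and the state never changes again. So every run converges, and its final conjecture is contained in $L$.

Each example either enters $H$ at once or lies in a conjecture that receives $\bot$. Such a conjecture is either final or later absorbed into $H$. Hence the final conjecture also contains $L$. ∎

In particular, Lemma 6.4 depends on the restriction to candidates and probes.

With fewer conjectures, Theorem 6.1 fails.

**Proposition 6.6.** If probes are forbidden, then MinCEGIS ≠ CEGIS, with or without auxiliary memory.

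**Proof.** Take as candidates the set $B$ of all markers, the sets $A_e$, and the marked sets that contain $2$ and some other marker, again listed explicitly.

With MINCHECK, start at $B$. The reply $\bot$ confirms $B$. The reply $2$ shows that the target is some $A_e$, which any example identifies. After any other reply, conjecture $\{2,6\}$ together with all examples read, and delete $6$ when it is refuted and a larger marker is present. This engine stores only its conjecture.

For CHECK, repeat the reduction of Lemma 6.4. In step 1, answer $B$ with $6$ and each marked set with its largest marker, and choose $m>2$. No reply is $2$ or $m$, so all replies remain legal for $A_e\cup\{2,m\}$. In step 2, use that target, and present $2$ once before repeating $m$. As before, $A_e$ is finite exactly when this run converges to a marked set containing $A_e$, which a halting oracle can decide. ∎

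## 7 Discussion and Conclusion

To replace minimal counterexamples by arbitrary ones, an engine needs only a queue and a current guess. The construction also bears on two questions raised in [1].

- **Speed of convergence.** For each reply of MINCHECK that it reconstructs, the engine of Theorem 6.1 receives no counterexample if that reply is $\bot$, and exactly two otherwise. On any trace it therefore receives at most twice as many counterexamples as the engine it simulates. This count excludes probes answered with $\bot$, so it does not bound the number of rounds.
- **Other kinds of counterexamples.** When unions may be conjectured, Proposition 6.5 shows that no verifier can outperform CHECK on indexed families. With only candidates and probes, Lemma 6.4 shows that some verifiers succeed where CHECK fails. Any further comparison must therefore specify the permitted conjectures as well as the verifier.
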